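# LINEAR LOWER BOUNDS FOR DIMENSION REDUCTION UNDER CAPACITY AND THE MIN-MAX ITAKURA–SAITO DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jensen–Shannon divergence admits a Johnson–Lindenstrauss lemma: up to a common scale and any fixed relative error, $n$ distributions can be replaced by distributions on $O(\log n)$ letters. We show that this fails for the two min-max divergences from which Chen, Chen and Rao obtained metrics on vectors. Suppose that all pairwise divergences of $n$ vectors must be kept within a fixed factor $D$, with arbitrary maps and coordinate weights allowed. For the min-max Itakura–Saito distance, the worst-case number of coordinates is $\Theta(\log n)$ if $D>2$, and lies between $\Omega(n)$ and $O(n\log n)$ if $1<D<2$. For capacity, the first estimate holds if $D>2/(e\log 2)\approx1.0615$, and the second if $1<D\le1.03$.

**Key words.** Bregman divergence, capacity, Itakura–Saito distance, dimension reduction, metric embedding

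**AMS subject classifications.** 46B85, 68R12, 94A17

## 1. Introduction

A Bregman divergence can be made symmetric by comparing two points with a common center. One may minimize either the average or the larger of the two divergences from that center. For the Kullback–Leibler divergence, averaging gives the Jensen–Shannon divergence, whose square root is a metric [7]. The min-max procedure gives the capacity of the channel whose two rows are the given distributions.

Chen, Chen and Rao studied averaging in [5] and the min-max procedure in [6]. For numbers, they characterized the convex functions whose min-max divergence is a squared metric. For vectors they obtained two min-max metrics: the $1/e$ power of capacity, and the square root of the min-max Itakura–Saito (IS) distance. The application they proposed was nearest neighbor search.

In high dimension, such a search often begins by reducing the number of coordinates. The Johnson–Lindenstrauss lemma [10] places any $n$ points of a Hilbert space in dimension $O(\varepsilon^{-2}\log n)$, preserving squared distances within a factor $1+\varepsilon$. Abdullah, Kumar, McGregor, Vassilvitskii and Venkatasubramanian [1] proved the same bound for the Jensen–Shannon divergence, with a smaller simplex as the target and with rescaling allowed. Capacity exceeds that divergence by a factor of at most
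$$\kappa=\frac{2}{e\log2}=1.0614\ldots,$$
see [11, 14]. One might therefore hope that the min-max metrics can be compressed equally well.

In this paper we show that they cannot. Let $d(n,D)$ be the number of weighted coordinates needed, in the worst case, to preserve the min-max divergences of $n$ vectors within a factor $D$. We prove the following estimates, with positive constants depending on $D$.

| | $cn\le d(n,D)\le Cn\log n$ | $c\log n\le d(n,D)\le C\log n$ |
|---|---|---|
| Capacity | $1<D\le1.03$ | $D>\kappa$ |
| Min-max IS distance | $1<D<2$ | $D>2$ |

For the IS distance the location of the jump is thus exact. We do not decide the endpoint $D=2$, or the range $1.03<D\le\kappa$ for capacity. In the examples giving the linear bound, the ratio of the largest to the smallest divergence is $e^{O(n\log n)}$. If that ratio must be at most $n^3$, we still obtain a lower bound of order $(\log n/\log\log n)^2$ in the same ranges of $D$. For the IS distance with equal weights and $D<2$, no bound in terms of $n$ and $D$ is possible.

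We know of no earlier superlogarithmic lower bound for either divergence. The closest precedent is the failure of dimension reduction in $\ell_1$ [4], where [2] gives the lower bound $n^{1-O(1/\log(1/\varepsilon))}$ at distortion $1+\varepsilon$. For $L_p$ with $1<p<\infty$, a recent preprint [13] gives the upper bound $n^{o(1)}$ at every fixed distortion greater than one. Our lower bounds are linear at a fixed distortion, although both spaces are within a constant factor of a squared Hilbert distance.

The proof assigns a size to each coordinate of an embedding. Coordinates that are too large behave like Euclidean ones, and those that are too small cannot make up the difference. An accurate embedding of a suitable grid therefore needs coordinates of intermediate size. Copies of the grid at very different scales cannot share these coordinates.

Section 2 formulates the problem and proves the upper bounds. Section 3 introduces the grid and the estimates common to both divergences. Section 4 proves the lower bounds. Two computations are deferred to the appendix.

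## 2. Preliminaries and problem formulation

Logarithms are natural, $0\le p\le1$, and $q=1-p$. We treat two cases:

- **Case C:** $f(s)=s\log s$ on $\Omega=[0,\infty)$.
- **Case IS:** $f(s)=-\log s$ on $\Omega=(0,\infty)$.

**Definition 2.1 (Min-max divergence).** For numbers $s,t\in\Omega$, put
$$j_p(s,t)=pf(s)+qf(t)-f(ps+qt),\qquad j=j_{1/2},\qquad m=\max_pj_p .$$
For vectors $x,y\in\Omega^d$ and positive weights $a_1,\dots,a_d$, put
$$J_p(x,y)=\sum_{i=1}^da_i\,j_p(x_i,y_i),\qquad J=J_{1/2},\qquad M=\max_pJ_p. \tag{2.1}$$

This is the weighted min-max divergence of [6, Section 2.2]. In case C, with unit weights and probability vectors, $M$ is capacity and $J$ is the Jensen–Shannon divergence.

**Definition 2.2 (Embedding).** Let $X$ be a finite set in such a weighted space. A *$D$-embedding of $X$ in dimension $d$* consists of a map $T:X\to\Omega^d$ and positive weights $a'_1,\dots,a'_d$ such that
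$$M(x,y)/D\le M^T(x,y)\le M(x,y)\qquad(x,y\in X). \tag{2.2}$$
Here $M^T(x,y)$ is the min-max divergence of $Tx$ and $Ty$, for the same $f$ and the weights $a'$. We define $J^T$ likewise.

For $n\ge2$, let $d(n,D)$ be the least $d$ such that every set of at most $n$ points has a $D$-embedding in dimension $d$. The *spread* of $X$ is the ratio of its largest to its smallest nonzero value of $M$.

Since the weights are free, (2.2) allows an arbitrary common scale. For the metric $M^\alpha$, the corresponding distortion is $D^\alpha$.

**Remark 2.3.** In case C the function $j_p$ is homogeneous of degree one, so weights can be absorbed into the vectors. On a finite set, the map $x\mapsto(tx,\,1-t\sum x_i)$ then produces probability vectors and multiplies each value of $M$ by $t(1+o(1))$ as $t\to0$. Thus our upper bounds hold, up to a common scale, for maps between probability simplices, with one extra letter. Our lower bounds hold for sets of probability vectors for every $D<1.03$.

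Put $\phi(s)=\sqrt{s/2}$ in case C and $\phi(s)=(\log s)/\sqrt8$ in case IS, so that $(\phi')^2=f''/8$.

**Lemma 2.4.** *In both cases the following hold.*

1. *$j_p$ is concave in $p$, $j_p\le2j$, and $|\partial_pj_p|\le2j$ at $p=1/2$. Also $j(s,t)$ increases when the interval between $s$ and $t$ is enlarged.*
2. *There is a map $\Phi$ from $\Omega$ into a Hilbert space with $j(s,t)=\|\Phi(s)-\Phi(t)\|^2$.*
3. *$j_p(s,t)=(1+o(1))\,4pq\,j(s,t)$ as $s/t\to1$, uniformly in $p$ and $t>0$.*
4. *$m(s,t)\le(\phi(s)-\phi(t))^2$.*

*Proof.* The function $p\mapsto j_p$ is concave and vanishes at $0$ and $1$, which gives the two bounds in (1). Monotonicity holds because $\partial_sj$ has the sign of $s-t$.

In case C, (2) is the theorem of Fuglede and Topsøe [9]; explicitly,
$$j(s,t)=\frac12\int_{\mathbb R}\big|s^{1/2+\mathrm ir}-t^{1/2+\mathrm ir}\big|^2\,\frac{\operatorname{sech}\pi r}{1+4r^2}\,dr .$$
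In case IS put $u=\log(s/t)$. Then
$$j(s,t)=\log\cosh\frac u2=\sum_{l\ \mathrm{odd}}\log\Big(1+\frac{u^2}{\pi^2l^2}\Big)=\sum_{l\ \mathrm{odd}}\int_0^\infty|s^{\mathrm ir}-t^{\mathrm ir}|^2e^{-\pi lr}\frac{dr}r ,$$
where $l$ runs over the positive odd integers. This gives (2).

Let $\Gamma(p,u)=\min(p,u)-pu$. Integration by parts gives
$$j_p(s,t)=(s-t)^2\int_0^1\Gamma(p,u)f''(us+(1-u)t)\,du,\qquad\int_0^1\Gamma(p,u)\,du=\frac{pq}2, \tag{2.3}$$
and (3) follows.

By [6, Theorem 3.8], $\sqrt m$ satisfies the triangle inequality on numbers whenever $3(\log f'')''\ge((\log f'')')^2$. Both of our functions satisfy this condition. Subdivide the interval between $s$ and $t$, apply (2.3) to each piece, and let the mesh tend to zero. This proves (4) for $s,t>0$. The endpoint $0$ follows by continuity. ∎

The next lemma is proved in the appendix. Its first part contains the known bound $M\le\kappa J$ of [11, 14].

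**Lemma 2.5.** *In case C the following hold.*

1. *For $0<p\le1/2$, put $\zeta(p)=-2p\log p/\log2$. Then $\max(j_p,j_q)\le\zeta(p)j$ and $4pq\le\zeta(p)\le\kappa$.*
2. *$j_p(s,t)\le-(p\log p)s-(q\log q)t$. In particular, $m(s,t)\le(s+t)/e$.*
3. *For all $b_0,\dots,b_k\ge0$,*
$$(\phi(b_k)-\phi(b_0))^2\le(k+1)\sum_{l=1}^kj(b_{l-1},b_l).$$

### 2.1. General bounds on the dimension

Set $K=\kappa$ in case C and $K=2$ in case IS, so that $J\le M\le KJ$. The following theorem uses familiar methods: the Euclidean patch argument of [1], sampling by leverage scores as in [15], and a comparison of volumes.

**Theorem 2.6.** *In both cases, for $D>1$ and $n\ge2$:*

1. *If $D>K$, then $d(n,D)\le C_D\log n$, and the target weights can be taken equal.*
2. *$d(n,D)\le C_D\,n\log n$.*
3. *$d(n,D)\ge\log n/\log(4D+1)$.*

*Proof.* (1) Choose $\varepsilon>0$ with $K(1+\varepsilon)<D$. Lemma 2.4(2) and the Johnson–Lindenstrauss lemma give vectors $u(x)\in\mathbb R^d$, with $d\le C_D\log n$, such that
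$$J(x,y)\le|u(x)-u(y)|^2\le(1+\varepsilon)J(x,y).$$
Put $Tx=(1,\dots,1)+tu(x)$, with all weights equal to $8/t^2$. By (2.3) and $f''(1)=1$, we have $M^T(x,y)\to|u(x)-u(y)|^2$ as $t\to0$. Take $t$ small and rescale the weights.

(2) On the real vectors $(c_x)_{x\in X}$ with sum zero, consider the quadratic forms
$$B_i(c)=a_i\Big\|\sum_xc_x\Phi(x_i)\Big\|^2,\qquad B=\sum_iB_i.$$
Let $\lambda_i$ be the trace of $B_i$ relative to $B$, on the quotient by the kernel of $B$. Then $B_i\le\lambda_iB$ and $\lambda:=\sum\lambda_i\le n$. In particular,
$$a_ij_p(x_i,y_i)\le2\lambda_iM(x,y).$$

Draw $d$ coordinates independently, choosing $i$ with probability $\lambda_i/\lambda$ and giving it weight $a_i\lambda/(d\lambda_i)$. For fixed $x\ne y$ and $p$, the new value of $J_p$ is a sum of independent variables in $[0,2nM/d]$, and its mean is $J_p\le M$. For $0<\varepsilon<1/3$, Bernstein's inequality [3] bounds the probability of an error greater than $\varepsilon M$ by $2\exp(-\varepsilon^2d/(6n))$.

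Hence, for some $d=O(\varepsilon^{-2}n\log(n/\varepsilon))$, one sample has error at most $\varepsilon M$ for all pairs and all $p$ in a grid of mesh at most $\varepsilon$. A nonnegative concave function on $[0,1]$ reaches at least $1-2\varepsilon$ times its maximum on such a grid. Therefore
$$(1-3\varepsilon)M\le M^T\le\frac{1+\varepsilon}{1-2\varepsilon}M.$$
Take $\varepsilon$ small and rescale.

(3) The vectors $(1,\dots,1)+e_i$, $1\le i\le n$, have all pairwise divergences equal to $1$ for a suitable common weight. In the target of a $D$-embedding, use the coordinates $u_i=\phi(x_i)$. Put $\Psi(u)=\sum a'_iu_i^2$ in case C and $\Psi(u)=2\sum a'_i\log\cosh(\sqrt2u_i)$ in case IS. By Lemmas 2.4 and 2.5(3), the min-max divergence lies between $\Psi(u-u')/2$ and $\Psi(u-u')$.

Thus the differences of distinct image points satisfy $1/D\le\Psi\le2$. The set $V=\{\Psi\le1/D\}$ is a symmetric convex body. The translates of $V/2$ by the image points have disjoint interiors and lie in one translate of $(2D+\frac12)V$. Comparing volumes gives $n\le(4D+1)^d$. ∎

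## 3. Embeddings of a grid

From now on $D$ is fixed, with $1<D<K$.

**Notation 3.1.** For $0\le u\le1$, put $\gamma(u)=u^2$ in case C and $\gamma(u)=b^u$ in case IS. Define
$$\rho=\frac{m(\gamma(1),\gamma(0))}{j(\gamma(1),\gamma(0))},\qquad\Delta=\phi(\gamma(1))-\phi(\gamma(0)).$$
In case C we have $\rho=\kappa>D$. In case IS, $j_p(b,1)/j(b,1)\to2q$ as $b\to\infty$ for every $0<p<1$. We may therefore fix $b>1$ with $\rho>D$. Since $\phi\circ\gamma$ is affine, Lemma 2.4(4) gives
$$m(\gamma(u),\gamma(u'))\le\Delta^2(u-u')^2. \tag{3.1}$$

For $N$ a power of $4$, consider the following grid with unit weights, and its base point:
$$X_N=\{\gamma(u):0\le u\le1,\ 3N^2u\in\mathbb Z\}^N,\qquad z=(\gamma(\tfrac13),\dots,\gamma(\tfrac13)).$$
The grid has $(3N^2+1)^N$ points. Distinct points satisfy $cN^{-4}\le J\le M\le\Delta^2N$. The lower bound follows from Lemma 2.5(3) with $k=1$ in case C, and from the $\log\cosh$ formula in case IS.

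### 3.1. The size of a coordinate

**Definition 3.2.** Let $T$ be a $D$-embedding of $X_N$ in dimension $d$. The *size* of coordinate $i$ is $a'_i(Tz)_i$ in case C and $a'_i$ in case IS. The coordinate is *heavy* if its size exceeds $N^2$, *light* if its size is less than $1/d$, and *middle* otherwise.

Write $J_p^+$, $J_p^-$ and $J_p^0$ for the contributions of these three classes to $J_p^T$, omitting $p$ when $p=1/2$. A *thin sequence* is a sequence of $D$-embeddings of $X_N$, with $N\to\infty$, having $o(N)$ middle coordinates. Its target dimensions are unrestricted.

The light coordinates have total size at most $1$. By Lemma 2.4(2), each of $J^+,J^-,J^0,J^T$ is a squared Hilbert distance between images of the points. Each is at most $M$.

**Lemma 3.3.** *Suppose that there is no thin sequence. Then, for some $c>0$:*

1. *$d(n,D)\ge cn$ for all $n\ge2$.*
2. *For all large $n$, some set of at most $n$ points and spread at most $n^3$ requires dimension at least $c(\log n/\log\log n)^2$ for a $D$-embedding.*

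*Proof.* By assumption there is $0<c_0\le1$ such that, for all large powers $N$ of $4$, every $D$-embedding of $X_N$ has at least $c_0N$ middle coordinates.

Given $r\ge1$, put $R=rN^3$. Take $r$ blocks of $N$ coordinates and give the coordinates of block $\nu$ the weight $R^\nu$, for $1\le\nu\le r$. Let $Y$ consist of the points of $(X_N)^r$ that differ from $(z,\dots,z)$ in at most one block. Then $|Y|\le r|X_N|$, and the spread of $Y$ is $O(N^5R^r)$.

Suppose that $Y$ has a $D$-embedding in dimension $d<c_0rN$. Measure sizes at the common point $(z,\dots,z)$. Restricting to the $\nu$-th copy and dividing the target weights by $R^\nu$ gives a $D$-embedding of $X_N$. Hence at least $c_0N$ coordinates have size in
$$[R^\nu/d,\ R^\nu N^2]. \tag{3.2}$$
These $r$ intervals are disjoint, because $R>dN^2$. This contradicts $d<c_0rN$. So $Y$ requires dimension at least $c_0rN$.

For (1), fix $N$ and take $r=\lfloor n/|X_N|\rfloor$. Small values of $n$ are covered by decreasing $c$.

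For (2), take $r=N$, where $N$ is the largest power of $4$ with $N(3N^2+1)^N\le n$. Then $N$ has order $\log n/\log\log n$. The spread is $O(N^{4N+5})=O(N^5n^2)$, which is less than $n^3$ for large $n$. ∎

### 3.2. Random pairs in a thin sequence

It remains to exclude thin sequences. For the rest of this section, suppose that one is given.

**Lemma 3.4.** *Uniformly over $p$ and pairs of points in $X_N$,*
$$J_p^+\le(1+o(1))\,4pq\,J^+ .$$

*Proof.* For a heavy coordinate, $a'_ij((Tz)_i,(Tx)_i)$ equals its size multiplied by $j(1,(Tx)_i/(Tz)_i)$. It is also at most $\Delta^2N$. Hence $j(1,(Tx)_i/(Tz)_i)\le\Delta^2/N$, and the ratio tends to $1$ uniformly. Apply Lemma 2.4(3). ∎

**Notation 3.5.** Fix a small number $\beta\le1/8$ that is a negative power of $2$, and put $h=\beta^2$. We always choose $\beta$ first and then let $N\to\infty$. The letter $\delta$ denotes a quantity, possibly different at each occurrence, with
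$$|\delta|\le C\beta+o(1),$$
where $C$ depends only on $D$. Thus $\delta$ can be made arbitrarily small.

Let $\sigma:\mathbb R/\mathbb Z\to[0,1]$ interpolate linearly between the values
$$\sigma(0)=0,\qquad\sigma(\beta)=\sigma(\tfrac12)=1,\qquad\sigma(\tfrac12+\beta^3)=\sigma(1)=0.$$
At scale $h$, it rises slowly and falls abruptly. Let $\Lambda=(N^{-1}\mathbb Z/\mathbb Z)^N$, with the Euclidean distance of the flat torus. For large $N$, the formula
$$x(\theta)=\big(\gamma(\sigma(\theta_i))\big)_{i\le N}$$
maps $\Lambda$ into $X_N$. By (3.1),
$$M(x(\theta),x(\theta'))\le L^2\operatorname{dist}(\theta,\theta')^2,\qquad L=\Delta\beta^{-3}. \tag{3.3}$$

Each point $x=x(\theta)$ is joined to $z$ by a path in the grid. Put $u_i=\sigma(\theta_i)\in N^{-1}\mathbb Z$ and $k=\sqrt N$. For $0\le l\le k$, let $x^{(l)}\in X_N$ have coordinates $\gamma(\frac13+\frac lk(u_i-\frac13))$. Then
$$M(x^{(l-1)},x^{(l)})\le\frac{H(x)}{k^2},\qquad H(x):=\Delta^2\sum_i(u_i-\tfrac13)^2\le\Delta^2N. \tag{3.4}$$

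We will use the following consequence of the Cauchy–Schwarz inequality:
$$\mathbb E Z^2\le2\operatorname{Var}Z\qquad\text{if }\mathbb P(Z=0)\ge\tfrac12 . \tag{3.5}$$

**Lemma 3.6.** *Let $x$ and $x'$ each be distributed as $x(\theta)$, with $\theta$ uniform on $\Lambda$. Whatever their joint distribution, $\mathbb EJ^0(x,x')=o(N)$.*

*Proof.* It suffices to bound the expected contribution of any one coordinate $i$ by $16L^2$. Let $t(\theta)=(Tx(\theta))_i$, and let $t^*$ be a median of $t$. Define
$$Z_\pm(\theta)=\sqrt{a'_i\,j(t(\theta),t^*)}\quad\text{if }\pm(t(\theta)-t^*)>0,$$
and $Z_\pm(\theta)=0$ otherwise.

Both functions are $L$-Lipschitz by (3.3). For two values on the same side of $t^*$ this uses the triangle inequality for $\sqrt j$, and for values on opposite sides it uses the monotonicity of $j$.

Extend $Z_\pm$ to $L$-Lipschitz functions on $(\mathbb R/\mathbb Z)^N$. By the Poincaré inequality on that torus, each extension has standard deviation at most $L/(2\pi)$. Adding an independent uniform element of $[0,1/N)^N$ to $\theta$ gives a uniform point of the torus and moves $\theta$ by at most $N^{-1/2}$. So the standard deviation of $Z_\pm$ on $\Lambda$ is at most $L/(2\pi)+LN^{-1/2}\le L$.

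Now (3.5) gives $\mathbb E\,a'_ij(t,t^*)\le4L^2$. The inequality $j(t,t')\le2j(t,t^*)+2j(t',t^*)$ finishes the proof. ∎

For $0<\tau\le1/4$, let $\xi_i$ equal $1$ with probability $\tau$ and $0$ otherwise. Let $\eta_i$ be uniform signs, and let $\theta$ be uniform on $\Lambda$. All these variables are independent, and $\eta\xi$ denotes the coordinatewise product.

The next lemma says that, at most scales, a Hilbert distance cannot favor steps in one direction over steps with random signs. Fourier analysis on discrete tori is used in a similar spirit in the theory of metric cotype [12]. The proof is in the appendix.

**Lemma 3.7.** *Let $G$ be an $L$-Lipschitz map from $\Lambda$ into a Hilbert space. Let $\mathcal T$ be a finite set of numbers $\tau=2^{-r}$, with integers $r\ge2$ and $N\tau h\in\mathbb Z$. Then*
$$\sum_{\tau\in\mathcal T}\frac1\tau\Big(\mathbb E\|G(\theta+h\xi)-G(\theta)\|^2-\mathbb E\|G(\theta+h\eta\xi)-G(\theta)\|^2\Big)_+\le41L^2h^2N .$$

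We apply it to the three random points
$$x=x(\theta),\qquad y=x(\theta+h\xi),\qquad w=x(\theta+h\eta\xi),$$
and measure their divergences in the unit $U=N\tau h\,j(\gamma(1),\gamma(0))$.

**Lemma 3.8.** *For each large $N$ in the sequence, one can choose $\tau$ from a finite set independent of $N$ so that*
$$\mathbb EM^T(x,y)\ge(\rho/D-\delta)U, \tag{3.6}$$
$$\mathbb EJ^T(x,w)\le(1+\delta)U,\qquad\mathbb EJ^T(x,y)\le(1+\delta)U, \tag{3.7}$$
$$\mathbb EJ^-(x,y)\le\mathbb EJ^-(x,w)+\delta U. \tag{3.8}$$
*With this choice, every term $o(N)$ is also $o(U)$.*

*Proof.* Put $g_p=\mathbb E\,j_p\big(\gamma(\sigma(\theta_1)),\gamma(\sigma(\theta_1+h))\big)$. Only three kinds of values of $\theta_1$ contribute.

- On $[\frac12+\beta^3-h,\frac12)$, which has probability $(1-\beta)h$, the pair is $(\gamma(1),\gamma(0))$.
- On the two adjacent intervals of length $\beta^3$, the integrand is at most $\Delta^2$.
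- On $[-h,\beta)$, which has probability at most $2\beta$, it is at most $\Delta^2\beta^2$ by (3.1).

Therefore
$$(1-\beta)h\,j_p(\gamma(1),\gamma(0))\le g_p\le h\,j_p(\gamma(1),\gamma(0))+4\Delta^2\beta h.$$
It follows that $\mathbb EM(x,y)\ge\max_pN\tau g_p\ge(1-\beta)\rho U$, which gives (3.6).

For the pair $(x,w)$, we have $\mathbb EJ(x,w)=N\tau g_{1/2}$. Concavity gives
$$M(x,w)\le J(x,w)+\tfrac12\Big|\sum_i\partial_pj_p(x_i,w_i)\big|_{p=1/2}\Big|.$$
The terms in the sum are independent and bounded by $2\Delta^2$. They have mean zero, because $(x_i,w_i)$ is exchangeable and the derivative is antisymmetric. Hence
$$\mathbb EJ^T(x,w)\le\mathbb EM(x,w)\le N\tau g_{1/2}+O(\sqrt N).$$
This gives the first inequality in (3.7), uniformly for $\tau$ in any fixed finite set.

Finally, fix $\mathcal T$ with at least $82L^2h/\beta$ elements. For large $N$, Lemma 3.7 applies to the Hilbert space maps representing $J^T$ and $J^-$, by (3.3). Adding the two inequalities, we find $\tau\in\mathcal T$ for which both positive parts are at most $\beta\tau hN$. This proves (3.8) and the second inequality in (3.7). ∎

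## 4. Lower bounds for capacity and the min-max IS distance

By (3.6) and (3.7), $M^T(x,y)$ must exceed $J^T(x,y)$ by a definite factor on average. Lemmas 3.4 and 3.6 show that neither the heavy nor the middle coordinates can produce this excess. We now bound what the light coordinates can do. We keep the notation of Section 3, including the choice of $\tau$.

### 4.1. Capacity, $f(s)=s\log s$

Here a coordinate may vanish at $z$ and be large elsewhere, so the light coordinates need not be negligible. We show that they carry at most about two thirds of the relevant divergence. Take $D=1.03$, absorb the target weights into the vectors, and write
$$v(x)=\sum_{i\ \mathrm{light}}(Tx)_i .$$
In particular, $v(z)\le1$.

**Lemma 4.1.** *We have $v(x(\theta))=O(N)$ uniformly in $\theta$. If $\beta$ is small enough, then $v(x(\theta))\le0.159N$ with probability $1-o(1)$.*

*Proof.* Apply Lemma 2.5(3) to each target coordinate along the path from $z$ to $x$. By (3.4),
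$$\sum_i\big(\phi((Tx)_i)-\phi((Tz)_i)\big)^2\le(1+1/k)H(x)=H(x)+O(\sqrt N).$$
On the other hand,
$$\sum_im((Tz)_i,(Tx)_i)\ge M^T(z,x)\ge J(z,x)/D.$$
Subtract the second sum from the first. Every term in the difference is nonnegative by Lemma 2.4(4), so we may keep only the light coordinates. For these, Lemma 2.5(2) gives
$$(\phi(s)-\phi(t))^2-m(s,t)\ge(\tfrac12-\tfrac1e)(s+t)-\sqrt{st}.$$
Using the Cauchy–Schwarz inequality and $v(z)\le1$, we obtain
$$(\tfrac12-\tfrac1e)v(x)-\sqrt{v(x)}\le H(x)-J(z,x)/D+O(\sqrt N). \tag{4.1}$$
In particular $v(x)=O(N)$, and the term $\sqrt{v(x)}$ can be absorbed into the error.

The quantity $H(x)-J(z,x)/D$ is a sum of $N$ independent, identically distributed bounded terms. Each $x_i$ takes each of the values $0$ and $1$ with probability $\frac12+O(\beta)$, while $z_i=1/9$ and $\Delta^2=1/2$. Also
$$\frac{j(\frac19,0)+j(\frac19,1)}2=\frac{\log3}2-\frac{5\log5}{18}+\frac{\log2}{36}>0.12149 .$$
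So the mean of one term is at most
$$\frac5{36}-\frac{0.12149}{1.03}+O(\beta)<0.02094+O(\beta).$$
Since $0.159(\frac12-\frac1e)>0.021$, the result follows from (4.1) and the law of large numbers. ∎

Let $\mu$ be the distribution of $x_1$. Define $x'$ from $x$ by independently resampling every coordinate that lies in $\{0,1\}$, using $\mu$ conditioned on $\{0,1\}$. The other coordinates are left unchanged. Then $x'$ has the same distribution as $x$. The next estimate is a version of Enflo's inequality for the cube [8].

**Lemma 4.2.** $\ \mathbb EJ^+(x,w)\ge2(1-\beta)\tau h\,\mathbb EJ^+(x,x')$.

*Proof.* On $L^2(\mu)$, let $P$ and $Q$ be the transition operators from $x_1$ to $w_1$ and from $x_1$ to $x'_1$. Both are self-adjoint, $Q$ is a projection, and $P\ge(1-2\tau)I\ge0$.

Each of the pairs $(1,0)$ and $(0,1)$ occurs as $(x_1,w_1)$ with probability at least $(1-\beta)\tau h/2$. Hence, for real $g$,
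$$\langle g,(I-P)g\rangle\ge\tfrac12(1-\beta)\tau h\,(g(1)-g(0))^2,$$
$$\langle g,(I-Q)g\rangle=\frac{\mu(0)\mu(1)}{\mu(0)+\mu(1)}(g(1)-g(0))^2\le\tfrac14(g(1)-g(0))^2 .$$
With $\alpha=2(1-\beta)\tau h$, this says $0\le P\le(1-\alpha)I+\alpha Q$. Tensor powers preserve the order of positive operators, so
$$P^{\otimes N}\le\big((1-\alpha)I+\alpha Q\big)^{\otimes N}\le(1-\alpha)I+\alpha Q^{\otimes N}.$$
For the last step, the middle operator is the identity on the range of $Q^{\otimes N}$ and has eigenvalues at most $1-\alpha$ on its orthogonal complement.

Thus $I-P^{\otimes N}\ge\alpha(I-Q^{\otimes N})$. Apply this to each component of the Hilbert space map representing $J^+$, and sum. ∎

**Lemma 4.3.** *For $F=J^+(x,y)$ and for $F=J^-(x,y)$, we have $\mathbb E|F-\mathbb EF|=O(N^{3/4})$.*

*Proof.* Regard $\sqrt F$ as a function of the $N$ independent pairs $(\theta_i,\xi_i)$. By (3.1) and the Hilbert triangle inequality, changing $r$ pairs changes it by at most $2\Delta\sqrt r$.

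Let $t$ be a median of $\sqrt F$, and let $Z$ be the Hamming distance to the set $\{\sqrt F\le t\}$. The Efron–Stein inequality [3] gives $\operatorname{Var}Z\le N/2$, so $\mathbb EZ^2\le N$ by (3.5). Consequently
$$\mathbb E(\sqrt F-t)_+\le2\Delta\,\mathbb E\sqrt Z\le2\Delta N^{1/4}.$$
The same argument bounds $\mathbb E(t-\sqrt F)_+$. Since $\sqrt F\le\Delta\sqrt N$, we get $\mathbb E|F-t^2|=O(N^{3/4})$, which suffices. ∎

**Theorem 4.4.** *For capacity there is an absolute constant $c>0$ such that*
$$cn\le d(n,D)\le C_D\,n\log n\qquad(1<D\le1.03,\ n\ge2).$$
*For these $D$ and all large $n$, some set of at most $n$ points and spread at most $n^3$ requires dimension at least $c(\log n/\log\log n)^2$. For each fixed $D>\kappa$, we have $d(n,D)=\Theta(\log n)$.*

*Proof.* By Theorem 2.6 and Lemma 3.3, it suffices to exclude a thin sequence for $D=1.03$. Suppose that one exists.

We first consider the pair $(x,x')$, for which $\mathbb EJ(x,x')=(\frac14\log2+O(\beta))N$. Lemma 2.5(2) gives
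$$J_p^-(x,x')\le\log2\cdot\max(v(x),v(x')).$$
Combining this with Lemmas 3.4, 3.6 and 4.1, and with $J_p^0\le2J^0$, we find
$$\frac{\mathbb EJ(x,x')}{1.03}\le\mathbb EM^T(x,x')\le\mathbb EJ^+(x,x')+0.159N\log2+o(N).$$
Now $1/4.12-0.159>1/12$. Thus, for small $\beta$ and large $N$,
$$\mathbb EJ^+(x,x')\ge\frac{N\log2}{12}.$$
Since $U=\frac12N\tau h\log2$, Lemma 4.2 yields $\mathbb EJ^+(x,w)\ge(1-\beta)U/3$. By (3.7) and (3.8),
$$\mathbb EJ^-(x,y)\le(\tfrac23+\delta)U,\qquad\mathbb EJ^+(x,y)+\mathbb EJ^-(x,y)\le(1+\delta)U. \tag{4.2}$$

Next consider $(x,y)$. Lemmas 2.5(1) and 3.4 give
$$M^T\le\max_{0<p\le1/2}\big[4pq\,J^++\zeta(p)J^-\big]+2J^0+o(N).$$
Take expectations. By Lemma 4.3, replacing $J^\pm$ by their means inside the maximum costs $o(N)$. By Lemma 3.6, the term $J^0$ also costs $o(N)$. Using (4.2) and $\zeta(p)\ge4pq$, we obtain
$$\mathbb EM^T(x,y)\le\Big(\max_{0<p\le1/2}W(p)+\delta\Big)U,\qquad W(p)=\tfrac43pq+\tfrac23\zeta(p).$$

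Direct calculation gives $W(2/5)<1.0251$ and $0<W'(2/5)<0.106$. On $(0,1/2]$,
$$W''(p)=-\frac83-\frac4{3p\log2}<-6.5 .$$
Therefore $\max W<1.0251+0.106^2/13<1.026$. But $\rho/D=\kappa/1.03>1.030$. This contradicts (3.6) for small $\beta$ and large $N$. ∎

### 4.2. The min-max IS distance, $f(s)=-\log s$

In this case the light coordinates are negligible, and the argument reaches the exact threshold.

**Lemma 4.5.** *Uniformly in $\theta$ and $\theta'$, we have $J^-(x(\theta),x(\theta'))=O(\sqrt N)$.*

*Proof.* The formula for $j$ gives
$$\tfrac12|\log(s/t)|-\log2\le j(s,t)\le\tfrac12|\log(s/t)|.$$
So every chain satisfies $j(b_0,b_k)\le\sum_lj(b_{l-1},b_l)+k\log2$. The light weights sum to at most $1$. Hence, by (3.4), for $x=x(\theta)$,
$$J^-(z,x)\le\sum_{l=1}^kJ^-(x^{(l-1)},x^{(l)})+k\log2\le\frac{\Delta^2N}k+k\log2=O(\sqrt N).$$
The triangle inequality for $\sqrt{J^-}$ finishes the proof. ∎

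**Theorem 4.6.** *For the min-max IS distance and each $1<D<2$, there are $c_D,C_D>0$ such that*
$$c_D\,n\le d(n,D)\le C_D\,n\log n\qquad(n\ge2).$$
*For these $D$ and all large $n$, some set of at most $n$ points and spread at most $n^3$ requires dimension at least $c_D(\log n/\log\log n)^2$. For each fixed $D>2$, we have $d(n,D)=\Theta(\log n)$.*

*Proof.* Suppose that there is a thin sequence for some $D<2$. By Lemmas 2.4(1), 3.4, 3.6 and 4.5, followed by (3.7),
$$\mathbb EM^T(x,y)\le\mathbb EJ^+(x,y)+o(N)\le(1+\delta)U.$$
Since $\rho>D$, this contradicts (3.6) for small $\beta$ and large $N$. The theorem now follows from Lemma 3.3 and Theorem 2.6. ∎

**Corollary 4.7.** *For each $1<D<2$ there is $n_0$ with the following property. For every $d$, some set of $n_0$ positive vectors, under the min-max IS distance with unit weights, has no $D$-embedding in dimension $d$ with equal target weights.*

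*Proof.* Since there is no thin sequence, we can fix $N$ such that every $D$-embedding of $X_N$ has a middle coordinate. Form the set $Y$ in the proof of Lemma 3.3 with two blocks and any integer $R>dN^2$. It has $n_0=2|X_N|-1$ points. Its weights are integers, so they can be replaced by unit weights by repeating coordinates.

A $D$-embedding in dimension $d$ needs a target weight in each of the two disjoint intervals (3.2). Its weights therefore cannot all be equal. ∎

## Appendix A. Proofs of two lemmas

**Proof of Lemma 2.5.** (1) By continuity, assume that $s,t>0$ and $s\ne t$. Let $\nu$ be the probability measure on $(0,1)$ proportional to $\Gamma(\frac12,u)\,du/u$. Put
$$A(u)=\frac{\Gamma(p,u)}{\Gamma(\frac12,u)},\qquad B(u)=\frac u{us+(1-u)t}.$$
On the successive intervals $(0,p]$, $[p,\frac12]$ and $[\frac12,1)$, the function $A$ equals $2q$, $2p(1-u)/u$ and $2p$. Thus $A$ is nonincreasing, while $B$ is increasing. By (2.3) and Chebyshev's integral inequality,
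$$\frac{j_p(s,t)}{j(s,t)}=\frac{\int AB\,d\nu}{\int B\,d\nu}\le\int A\,d\nu=\frac{j_p(1,0)}{j(1,0)}=\zeta(p).$$
Exchanging $s$ and $t$ gives the bound on $j_q$. Letting $s/t\to1$ gives $4pq\le\zeta(p)$. Finally, $\zeta$ has its maximum $\kappa$ at $p=1/e$.

(2) Use $(ps+qt)\log(ps+qt)\ge ps\log(ps)+qt\log(qt)$ and $-p\log p\le1/e$.

(3) By symmetry and continuity, assume that $b_k>b_0>0$. Nonnegativity of relative entropy gives, for $|u|<1$,
$$2j(s,t)=s\log\frac{2s}{s+t}+t\log\frac{2t}{s+t}\ge s\log(1-u)+t\log(1+u).$$
Fix $c>0$, apply this to $(b_{l-1},b_l)$ with $u=1/(c+l)$, and sum over $l$. The coefficients of $b_1,\dots,b_{k-1}$ cancel, leaving
$$2\sum_lj(b_{l-1},b_l)\ge b_k\log\Big(1+\frac1{c+k}\Big)-b_0\log\Big(1+\frac1c\Big)\ge\frac{b_k}{c+k+1}-\frac{b_0}c .$$
For $c=(k+1)\sqrt{b_0}/(\sqrt{b_k}-\sqrt{b_0})$, the last expression equals $(\sqrt{b_k}-\sqrt{b_0})^2/(k+1)$. This is the assertion. ∎

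**Proof of Lemma 3.7.** Complexify the Hilbert space and write
$$G(\theta)=\sum_\omega\widehat G(\omega)e^{\mathrm i\omega\cdot\theta},\qquad\omega\in\big(2\pi\mathbb Z\cap(-\pi N,\pi N]\big)^N.$$
For $v\in N^{-1}\mathbb Z^N$, Parseval's identity and the Lipschitz condition give
$$\sum_\omega\|\widehat G(\omega)\|^2|e^{\mathrm i\omega\cdot v}-1|^2=\mathbb E\|G(\theta+v)-G(\theta)\|^2\le L^2|v|^2. \tag{A.1}$$
Take $v=e_l/N$, use $|e^{\mathrm it}-1|\ge2|t|/\pi$ for $|t|\le\pi$, and sum over $l$. With $S_\omega=h^2|\omega|^2$, this yields
$$\sum_\omega\|\widehat G(\omega)\|^2S_\omega\le\frac{\pi^2}4L^2h^2N. \tag{A.2}$$

Fix $\omega$ and $\tau$, and put $\chi_l=1-\tau+\tau e^{\mathrm ih\omega_l}$. In the difference of expectations in the lemma, the coefficient of $\|\widehat G(\omega)\|^2$ is
$$E_\tau(\omega)=2\prod_l\operatorname{Re}\chi_l-2\operatorname{Re}\prod_l\chi_l .$$
Each $\operatorname{Re}\chi_l$ is positive. Writing $\prod_l\chi_l=re^{\mathrm i\psi}$, we have $\prod_l\operatorname{Re}\chi_l\le r\le1$. Hence
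$$E_\tau(\omega)\le2r(1-\cos\psi)\le|e^{\mathrm i\psi}-1|^2.$$

The variable $\xi_l-\tau$ has mean zero and variance at most $\tau$. Taylor's formula therefore gives $|\chi_l-e^{\mathrm i\tau h\omega_l}|\le\tau h^2\omega_l^2/2$, and so
$$\Big|\frac{\chi_l}{|\chi_l|}-e^{\mathrm i\tau h\omega_l}\Big|\le\tau h^2\omega_l^2 .$$
Comparing the products of these numbers of modulus one, we obtain
$$\big|e^{\mathrm i\psi}-e^{\mathrm i\tau h\sum_l\omega_l}\big|\le\min(2,\tau S_\omega).$$
It follows that
$$E_\tau(\omega)\le2\big|e^{\mathrm i\tau h\sum_l\omega_l}-1\big|^2+2\min(4,\tau^2S_\omega^2). \tag{A.3}$$

The right side is nonnegative. Multiply it by $\|\widehat G(\omega)\|^2/\tau$ and sum over $\omega$ and $\tau$. By (A.1) with $v=(\tau h,\dots,\tau h)$, the first term contributes at most
$$2L^2h^2N\sum_{\tau\in\mathcal T}\tau\le L^2h^2N.$$
For the second term, split the sum over $\tau$ at $\tau S_\omega=2$. The two geometric series give
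$$\sum_{\tau\in\mathcal T}\min(4/\tau,\ \tau S_\omega^2)\le8S_\omega .$$
By (A.2), this term contributes at most $4\pi^2L^2h^2N$. Since $1+4\pi^2<41$, the lemma follows. ∎
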